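# A Short Proof of the Capacity and Delay-Throughput Tradeoff of ICMNs with Poisson Meeting Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an intermittently connected mobile network (ICMN) of $n\ge2$ nodes whose pairs meet according to independent Poisson processes of rate $\beta$. Each meeting carries one uncoded packet in a random direction, buffers are unlimited, and the traffic is a permutation with Poisson arrivals of rate $\lambda$ per node. Chen, Shen, Zhu and Jiang showed that the throughput capacity is $\mu=n\beta/4$, using the reversibility of $M/M/1$ queues. This paper gives an elementary proof. We tune two-hop relaying to $\lambda$ so that every queue is served faster than it can be fed, by one common margin. A one-line induction then bounds each queue separately, and the mean delay is at most $(n-1)/(\mu-\lambda)$. We also reprove their delay-throughput tradeoff by a single count of packet copies. For every stabilizing algorithm that cannot foresee the future, the ratio of mean delay to $\lambda$ is at least $2/((n-1)\beta^2)$, about 13 times the earlier bound.

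**Keywords:** Intermittently connected mobile network · Throughput capacity · Delay-throughput tradeoff · Poisson process

## 1 Introduction

In an intermittently connected mobile network (ICMN), packets advance only when the nodes carrying them meet other nodes. A standard model, due to Groenevelt et al. [1], lets each pair of nodes meet at the points of an independent Poisson process of rate $\beta$. For this model, Chen et al. [2] proved that the throughput capacity under permutation traffic is $\mu=n\beta/4$. They also proved that any routing algorithm which stabilizes the arrival rate $\lambda$ has a mean delay satisfying

$$\frac{\mathbb E\{D\}}{\lambda}\ge\frac{1-\log 2}{2(n-1)\beta^2}.\tag{1}$$

Each proof has one delicate step. First, in the capacity-achieving algorithm of [2], a relay has as many opportunities to receive packets of a flow as to deliver them. Its stability therefore depends on how the source's idle periods thin out its input, and the law of that input is found from the reversibility of the source queue (Burke's theorem [3]). Second, the proof of (1) conditions on the number of copies of a packet. This conditioning destroys the memorylessness of the meetings, and a further minimization over events is needed to repair it.

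In this paper we remove both steps. Besides basic properties of Poisson processes, the proofs use no outside result. The contributions are as follows.

- We prove $\mu=n\beta/4$ without reversibility, stationary distributions or Lyapunov functions. Each relay link reserves the rate $\lambda/n$ for first hops and gives the rest to second hops. Every queue then lies between two independent Poisson clocks whose rates differ by the same amount, so the interaction between queues never has to be analyzed.
- The same computation shows that this algorithm, which is tuned to $\lambda<\mu$, has mean delay at most $(n-1)/(\mu-\lambda)$. This is the value obtained in [2] for the algorithm used there.
- We prove (1) with the constant $2$ in place of $(1-\log2)/2\approx0.153$, by summing one inequality over all packet copies. The bound applies to all stabilizing algorithms that do not know future meetings or arrivals.

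Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the theorems and their proofs. Section 5 gives a numerical example, and Section 6 concludes.

## 2 Related Works

Two-hop relaying in mobile networks goes back to Grossglauser and Tse [4]. Neely and Modiano [5] found the exact capacity and a delay-throughput tradeoff for a slotted, cell-partitioned network. Their techniques were carried over to Poisson meetings in [2], whose arXiv version is our point of comparison. Our necessity proof is the transmission count of [2, 5], taken in expectation, and we claim no new idea there.

For sufficiency, the closest arguments are of three kinds.

The proofs in [2, 5] choose between first and second hops with a fair coin and rely on reversibility. For Poisson meetings, Jackson's product form [6] could be used instead. Either way, one needs an exact stationary law for interacting queues.

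Urgaonkar and Neely [7] bias the coin towards second hops and analyze the resulting network by a quadratic Lyapunov drift. Their argument covers Markovian mobility, and it bounds the time-averaged backlog.

Mammen and Shah [8] also slow down the first hop, and they bound a relay queue by a queue with a simpler input. Their results give the order of throughput and delay under a random walk model.

We take the biased coin from [7] and the comparison idea from [8]. What we add is the choice of bias that gives source and relay queues the same margin. With it, the crude comparison reaches the exact capacity and also the delay expression of [2]. The tail bound in Lemma 2 is classical, and proving such bounds by induction follows Kingman [9].

For the tradeoff, [2, 5] use the fact that each copy of a packet costs one transmission, and so do we. Counting what relays can deliver before a fixed deadline appears in the order-sense bounds of Ying et al. [10]. Our proof applies that kind of count to the mean delay. It dispenses with the conditioning, the virtual network, the minimization over events and the use of Jensen's inequality in [2].

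## 3 System Models and Definitions

The model is that of [2]. We restate it in terms of Poisson processes, which we call *clocks* and whose points we call *ticks*.

### 3.1 Network Model

There are $n\ge2$ nodes with unlimited buffers, all empty at time $0$. When two nodes meet, a fair coin selects the transmitter, which may send one packet to the other node. There is no interference. Packets may be forwarded or duplicated, but they are not coded together and are never lost.

### 3.2 Mobility Model

The pairs of nodes meet according to independent Poisson processes of rate $\beta>0$. By Poisson splitting, the $n(n-1)$ directed *links* $i\to j$ have independent clocks of rate $\beta/2$. At each tick of $i\to j$, node $i$ may send one packet to node $j$.

### 3.3 Traffic Model

Fix a permutation $\varphi$ of the nodes with $\varphi(i)\ne i$ for all $i$. Packets for $\varphi(i)$ arrive at node $i$ according to a clock of rate $\lambda>0$, independent of all other clocks. The $n$ links $i\to\varphi(i)$ are called *direct*, and all others are *relay links*. Our bounds do not depend on $\varphi$, so they also hold when $\varphi$ is drawn at random.

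A routing algorithm bases its decisions on the history of the network and on independent coin flips. It does not know the future. This is implicit in the proof of (1) in [2], and we use it only in Theorem 2.

### 3.4 Performance Metrics

Let $A(T)$ and $X(T)$ be the numbers of packets that have arrived and that have been delivered by time $T$. The *backlog* is $Q(T)=A(T)-X(T)$.

**Network stability.** The network is *stable* if $\sup_T\mathbb E\{Q(T)\}<\infty$.

**Throughput capacity.** The *capacity* is the supremum of the rates $\lambda$ at which some routing algorithm makes the network stable.

**End-to-end delay.** The *delay* of a packet runs from its arrival at the source until its destination first receives it. Let $S(T)$ be the total delay of the packets delivered by time $T$. A stable network has $\mathbb E\{X(T)\}=n\lambda T-O(1)$, so its mean delay is

$$\mathbb E\{D\}=\lim_{T\to\infty}\frac{\mathbb E\{S(T)\}}{n\lambda T}.$$

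If the limit does not exist, our upper bound holds for the $\limsup$ and our lower bound for the $\liminf$.

## 4 Throughput Capacity and Delay-Throughput Tradeoff

We first prove the capacity theorem, then the tradeoff, and finally specialize both to two mobility models.

### 4.1 Throughput Capacity

**Theorem 1.** *The ICMN of Section 3 has throughput capacity*

$$\mu=\frac{n\beta}{4}.$$

Lemma 1 shows that no rate above $\mu$ is stable, and Lemma 3 shows that every rate below $\mu$ can be stabilized.

#### 4.1.1 Proof of Necessity

**Lemma 1.** *Under any routing algorithm, $\mathbb E\{Q(T)\}\ge n(\lambda-\mu)T$ for all $T$.*

*Proof.* Let $Y(T)$ count the ticks of all links up to time $T$, and let $Y_{sd}(T)$ count those of the direct links. A delivered packet has used either a tick of a direct link or at least two ticks. No tick carries two packets, so

$$2X(T)\le Y(T)+Y_{sd}(T).$$

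The right side has mean $\big(n(n-1)+n\big)\beta T/2=2n\mu T$. Hence $\mathbb E\{X(T)\}\le n\mu T$, while $\mathbb E\{A(T)\}=n\lambda T$. ∎

#### 4.1.2 Proof of Sufficiency

Let $\lambda<\mu$. Each node $i$ keeps a source queue, and a relay queue for each of the $n-2$ destinations other than $i$ and $\varphi(i)$.

> **Algorithm 1.** At a tick of the link $i\to j$:
>
> 1. If $j=\varphi(i)$, node $i$ sends a packet from its source queue.
> 2. Otherwise, node $i$ flips a coin and labels the tick *outbound* with probability $2\lambda/(n\beta)<1/2$, and *inbound* with the remaining probability.
>    - At an outbound tick, it sends a packet from its source queue, which $j$ stores in its relay queue for $\varphi(i)$.
>    - At an inbound tick, it sends a packet from its relay queue for $j$.
>
> If the selected queue is empty, nothing is sent. The sender keeps no copy.

Thus each relay link has an outbound clock of rate $\lambda/n$ and an independent inbound clock of rate $\beta/2-\lambda/n$. One fact about a single queue is all we need.

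**Lemma 2.** *Let an initially empty queue have an in-clock of rate $a>0$ and an independent out-clock of rate $a+\delta$, where $\delta>0$. Suppose that it gains at most one packet at each in-tick, loses one packet at each out-tick at which it is nonempty, and does not change otherwise. Then its mean length is at most $a/\delta$ at all times.*

*Proof.* The queue is never longer than the one that gains a packet at *every* in-tick, because each tick preserves this order. Let $Z_m$ be the length of the latter queue after $m$ ticks, and put $\theta=a/(a+\delta)$. Each tick is an in-tick with probability $\theta/(1+\theta)$, independently of the types of the other ticks and of the tick times.

We claim that $\Pr\{Z_m\ge k\}\le\theta^k$ for all $m,k\ge0$. This is clear if $m=0$ or $k=0$. For $k\ge1$, induction on $m$ gives

$$\Pr\{Z_{m+1}\ge k\}=\frac{\theta\Pr\{Z_m\ge k-1\}+\Pr\{Z_m\ge k+1\}}{1+\theta}\le\frac{\theta^k+\theta^{k+1}}{1+\theta}=\theta^k.$$

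Summing over $k\ge1$ yields $\mathbb E\{Z_m\}\le\theta/(1-\theta)=a/\delta$. The number of ticks up to a given time is independent of the sequence $(Z_m)$, so the bound holds at that time too. ∎

The lemma makes no assumption about which in-ticks bring a packet. This is why we need not know the output process of a source.

**Lemma 3.** *If $\lambda<\mu$, then under Algorithm 1,*

$$\mathbb E\{Q(T)\}\le\frac{n(n-1)\lambda}{\mu-\lambda}\quad\text{for all }T,\qquad\text{and}\qquad\mathbb E\{D\}\le\frac{n-1}{\mu-\lambda}.$$

*Proof.* Put

$$\delta=\frac\beta2-\frac{2\lambda}{n}=\frac{2(\mu-\lambda)}{n}>0.$$

The packets of a source $s$ wait either at $s$ or at one of the $n-2$ relays $r\notin\{s,\varphi(s)\}$. These queues have the following clocks.

| Queue | In-clock | In-rate | Out-clock | Out-rate |
|---|---|---|---|---|
| at $s$ | arrivals at $s$ | $\lambda$ | $s\to\varphi(s)$ and the outbound clocks of all $s\to r$ | $\frac\beta2+(n-2)\frac\lambda n=\lambda+\delta$ |
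| at $r$ | outbound clock of $s\to r$ | $\frac\lambda n$ | inbound clock of $r\to\varphi(s)$ | $\frac\beta2-\frac\lambda n=\frac\lambda n+\delta$ |

In each row the two clocks are independent, so Lemma 2 applies. Adding over the queues of all $n$ flows,

$$\mathbb E\{Q(T)\}\le n\left(\frac\lambda\delta+(n-2)\frac{\lambda}{n\delta}\right)=\frac{2(n-1)\lambda}{\delta}=\frac{n(n-1)\lambda}{\mu-\lambda}.$$

A packet is counted in $Q$ throughout its delay, so $S(T)\le\int_0^TQ(t)\,dt$. Taking expectations and dividing by $n\lambda T$ gives the delay bound. ∎

This completes the proof of Theorem 1.

**Remark 1.** The definition of capacity allows the algorithm to depend on $\lambda$, and Algorithm 1 does. For stability it suffices to know a bound $\lambda\le\lambda'<\mu$. Run the algorithm with $\lambda'$, and add to each source's in-clock independent ticks of rate $\lambda'-\lambda$ that bring no packet. The backlog bound then holds with $\lambda'$ in place of $\lambda$. The fair-coin algorithm of [2] needs no such information. We neither use nor rederive its exact delay formula.

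### 4.2 Delay-Throughput Tradeoff

A packet can be delivered quickly only if one of its copies has a short wait for the destination. Copies are limited in number, and few of them have short waits. The next proof makes this quantitative.

**Theorem 2.** *In the ICMN of Section 3, every routing algorithm that does not know the future and stabilizes the rate $\lambda$ satisfies*

$$\frac{\mathbb E\{D\}}{\lambda}\ge\frac{2}{(n-1)\beta^2}.$$

*In particular, (1) holds.*

*Proof.* Say that a *copy* is created whenever a packet arrives at its source or is received by a node other than its destination. Let $C(T)$ count the copies created by time $T$. The $X(T)$ ticks that deliver packets create none, so

$$C(T)\le A(T)+Y(T)-X(T)=Y(T)+Q(T).\tag{2}$$

Number the copies in order of creation. Let $W_c$ be the time from the creation of copy $c$ to the next tick of the link from its holder to its destination. The algorithm does not know the future. So, given the history up to the creation of $c$, the wait $W_c$ is exponential with rate $\beta/2$. Its density is at most $\beta/2$, and hence for any $\tau>0$,

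$$\mathbb E\{(\tau-W_c)^+\mid\text{history}\}\le\int_0^\tau(\tau-w)\frac\beta2\,dw=\frac{\beta\tau^2}{4}.\tag{3}$$

A packet delivered from copy $c$ has delay at least $W_c\ge\tau-(\tau-W_c)^+$. Different packets are delivered from different copies, so

$$S(T)\ge\tau X(T)-\sum_{c=1}^{C(T)}(\tau-W_c)^+.$$

The history in (3) determines whether copy $c$ is created by time $T$. We may therefore take expectations term by term, and (2) gives

$$\mathbb E\{S(T)\}\ge\tau\,\mathbb E\{X(T)\}-\frac{\beta\tau^2}{4}\left(\frac{n(n-1)\beta}{2}\,T+\mathbb E\{Q(T)\}\right).$$

Divide by $n\lambda T$ and let $T\to\infty$. By stability,

$$\mathbb E\{D\}\ge\tau-\frac{(n-1)\beta^2}{8\lambda}\,\tau^2.$$

Choosing $\tau=4\lambda/((n-1)\beta^2)$ makes the right side equal to $2\lambda/((n-1)\beta^2)$. ∎

### 4.3 Case Studies under Random Waypoint and Random Direction Models

Let the nodes move in a square of side $L$, with transmission range $d\ll L$ and mean relative speed $V$. By [1], the meetings are approximately Poisson with $\beta\approx2\kappa dV/L^2$, where $\kappa=1.3683$ for the random waypoint model and $\kappa=1$ for the random direction model. Substituting this rate into Theorems 1 and 2 gives

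$$\mu\approx\frac{\kappa ndV}{2L^2},\qquad\frac{\mathbb E\{D\}}{\lambda}\gtrsim\frac{L^4}{2(n-1)(\kappa dV)^2}.$$

These formulas inherit the Poisson approximation. They are not theorems about the two mobility models.

## 5 Numerical Results and Discussions

Take $n=20$ and $\beta=6.96\times10^{-4}$ per second, one of the random waypoint settings of [2]. Then $\mu=3.48\times10^{-3}$ packets per second. At the load $\lambda=\mu/2$, inequality (1) bounds the mean delay below by about $29$ s. Theorem 2 raises this to about $378$ s, and Lemma 3 gives an upper bound of about $1.09\times10^4$ s for Algorithm 1.

For general $n$ and $\beta$, the ratio of our upper and lower bounds at $\lambda=\mu/2$ is

$$\frac{2(n-1)^2\beta^2}{\mu^2}=\frac{32(n-1)^2}{n^2}<32.$$

At half load, Theorem 2 is therefore tight up to an absolute constant. We do not determine the best constant.

## 6 Conclusions

This paper gave short proofs of the two theorems of [2] on ICMNs with Poisson meetings and permutation traffic. The capacity $n\beta/4$ follows from a count of transmissions and a bound on a single queue, once the relay links are divided so that all queues have the same margin. The delay-throughput tradeoff, for stabilizing algorithms that do not know the future, follows from a count of copies and holds with a larger constant.
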